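# A Sharp Rollout-Length Threshold for Concentration of the Two-Timescale Actor-Critic Algorithm without Critic Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

All-time concentration bounds for the two-timescale actor-critic algorithm are proved with the critic confined to a compact set. We ask what the actor loses when this projection is removed, in the average-reward setting with linear function approximation. The answer depends on how often the trajectory is restarted. Let the critic and actor step sizes be of order $t^{-\nu}$ and $t^{-\sigma}$, and let rollouts at time $t$ have length of order $t^\rho$.

If $\rho\ge\sigma-\nu$, and in particular on a single trajectory, the actor obeys a sub-Gaussian all-time bound. It leaves its safe region after time $n$ with probability $e^{-\Omega(n^\sigma)}$, as it does with the projection. This holds although the critic may be neither uniformly bounded nor sub-Gaussian. If $\rho<\sigma-\nu$, and in particular under i.i.d. sampling, the exponent drops to $n^{\nu+\rho}\log n$. A two-state example shows that both orders are exact. Thus the critical rollout length is the ratio of the two step sizes.

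## 1 Introduction

Actor-critic (AC) algorithms improve a policy using temporal difference (TD) errors supplied by a learned value function. In the two-timescale version the critic takes much larger steps than the actor, so it usually stays close to its equilibrium for the current policy.

An all-time concentration bound must also cover the unusual runs. Panda and Bhatnagar (2026) bound the probability that the actor ever leaves a safe region around the optimal parameter after a given time. Their algorithm projects the critic onto a compact set, which bounds every TD error. A large enough projection is eventually inactive on a typical run, so it may seem to be only a proof device. However, the exit probability is determined by rare runs, on which the critic could grow large enough to throw the actor out.

In this paper, we determine when the projection matters. Suppose that data arrive in rollouts of length about $t^\rho$. The worst-case probability of an exit after time $n$ is $e^{-\Theta(\cdot)}$, with the following exponents.

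| | $\rho<\sigma-\nu$ (includes i.i.d. sampling) | $\rho\ge\sigma-\nu$ (includes one trajectory) |
|---|---|---|
| Projected critic | $n^\sigma$ | $n^\sigma$ |
| Unprojected critic | $n^{\nu+\rho}\log n$ | $n^\sigma$ |

Independent sampling, usually regarded as the easier model, is therefore the less safe one. The reason is deterministic. Along an unbroken path, a perturbation of the critic can cause only a proportional amount of total TD movement. Each restart can enlarge the perturbation by a factor $1+O(t^{-\nu})$, and frequent restarts allow these factors to compound.

## 2 Related Works

Asymptotic convergence of AC algorithms was established by Konda and Borkar (1999), Konda and Tsitsiklis (2003) and Bhatnagar et al. (2009). Wu et al. (2020) and Chen and Zhao (2023) obtained finite-time bounds in expectation with a projected critic. Hu et al. (2022) avoided the projection in linear MDPs by running an inner TD loop for each policy.

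Borkar and Pattathil (2018) gave an all-time bound for two-timescale stochastic approximation. Dalal et al. (2020) obtained tight rates in the linear case using sparse projections. Panda and Bhatnagar (2026) treated the algorithm studied here with a projected critic. Their tail exponent is quartic in the deviation, and their error floor is of order $\sqrt{\epsilon_{\rm app}}$. Singh et al. (2026) treated general projected two-timescale schemes with Markov noise. They either assume a deterministic bound on the fast iterate (their Assumption 3.7) or project it. Theorem 3(c) below shows that no such bound holds for our critic.

For unprojected single-timescale recursions, Chen et al. (2025) showed that multiplicative noise can rule out even Weibull tails when the step size is $t^{-\nu}$ with $\nu<1$. Chandak and Borkar (2026) and Lee and Orabona (2026) proved high-probability bounds for unprojected TD(0) under a fixed policy. To our knowledge, the effect of the critic projection or of the rollout length on the actor's exit exponent has not been identified before.

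Our proofs borrow several ideas. Telescoping the TD update along an arbitrary path goes back to Schapire and Warmuth (1996). Lemma 1 is modelled on results for products of orthogonal projections by Meshulam (1996), Kirchheim et al. (2009) and Güntürk and Thao (2019). Those results do not apply here, since our maps are nonsymmetric and can be expansive. Lemma 2 uses an extremal norm in the manner of Rota and Strang (1960). We also use Poisson equations (Benveniste et al., 1990) and exponential drift arguments (Hajek, 1982; Chen et al., 2025).

## 3 Background

### 3.1 Markov Decision Process

Let $(S,A,P,r)$ be a finite MDP with rewards $r(s,a)$. Policies $\pi_\theta$ are indexed by a compact convex set $\bar C\subset\mathbb R^d$. Write $P_\theta$ for the state transition matrix, $\mu_\theta$ for its stationary distribution, $L(\theta)$ for the average reward and $V^\theta$ for the differential value function.

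Let $\mathbb E_\theta$ denote expectation over $s\sim\mu_\theta$, $a\sim\pi_\theta(\cdot|s)$, $s'\sim P(\cdot|s,a)$. With $\psi_\theta(s,a)=\nabla\log\pi_\theta(a|s)$, the policy gradient theorem (Sutton et al., 1999) reads
$$\nabla L(\theta)=\mathbb E_\theta\big[(r(s,a)+V^\theta(s'))\,\psi_\theta(s,a)\big].$$

### 3.2 Function Approximation

The critic approximates $V^\theta(s)$ by $\phi(s)^\top v$. Put $\mathbf A_\theta=\mathbb E_\theta[\phi(s)(\phi(s')-\phi(s))^\top]$. The TD fixed point $v^*(\theta)$ and the approximation error are defined by
$$\mathbf A_\theta v^*(\theta)+\mathbb E_\theta[(r(s,a)-L(\theta))\phi(s)]=0,\qquad \epsilon_{\rm app}=\max_{\theta\in\bar C,\ s\in S}|\phi(s)^\top v^*(\theta)-V^\theta(s)|.$$

### 3.3 Two-Timescale Actor-Critic Algorithm

**Algorithm 1.** Fix $L_0$, $v_0$, $\theta_0\in\bar C$ and a deterministic set $\mathcal T$ of restart times. At time $t$, draw $a_t\sim\pi_{\theta_t}(\cdot|s_t)$ and $s'_t\sim P(\cdot|s_t,a_t)$, put $r_t=r(s_t,a_t)$, and update
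$$\begin{aligned}
\delta_t&=r_t-L_t+(\phi(s'_t)-\phi(s_t))^\top v_t, & L_{t+1}&=L_t+K\alpha_t(r_t-L_t),\\
v_{t+1}&=v_t+\alpha_t\delta_t\phi(s_t), & \theta_{t+1}&=\bar\Gamma\big(\theta_t+\beta_t\delta_t\psi_{\theta_t}(s_t,a_t)\big).
\end{aligned}$$
Set $s_{t+1}=s'_t$ unless $t+1\in\mathcal T$, in which case a new state is drawn.

Here $K>0$ and $\bar\Gamma$ is the projection onto $\bar C$. The *projected variant* also projects $v_{t+1}$ onto a compact convex set containing every $v^*(\theta)$. With $\mathcal T=\emptyset$, this variant is the algorithm of Panda and Bhatnagar (2026). A reset that is built into the kernel $P$ is an ordinary transition and does not count as a restart.

## 4 Assumptions and Main Result

### 4.1 Assumptions

**Assumption 1.** $\|\phi(s)\|\le1$ for all $s$.

**Assumption 2.** For some $\lambda>0$, $x^\top\mathbf A_\theta x\le-\lambda\|x\|^2$ for all $x$ and $\theta$.

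**Assumption 3.** The policies are positive and differentiable, $\|\psi_\theta(s,a)\|\le B$, and $\psi_\theta(s,a)$ is Lipschitz in $\theta$.

**Assumption 4 (Uniform Ergodicity).** $P_\theta^j(s,\cdot)\to\mu_\theta$ geometrically in total variation, uniformly in $s$ and $\theta$.

**Assumption 5 (Strong Concavity).** For some $m>0$, $\langle\nabla L(\theta)-\nabla L(\theta'),\theta-\theta'\rangle\le-m\|\theta-\theta'\|^2$ on $\bar C$.

These are the assumptions of Panda and Bhatnagar (2026), without their smallness conditions on $B$, on the rewards and on the mixing constant. The next assumption describes the sampling.

**Assumption 6 (Rollout Exponent $\rho$).** One of the following holds.

- $\rho\in(0,1]$, and for some constant $C_{\mathcal T}$,
$$|\mathcal T\cap(t,n]|\le C_{\mathcal T}\Big(1+\sum_{k=t}^{n-1}k^{-\rho}\Big)\qquad\text{for all }1\le t\le n.$$
Restart states may be chosen by any rule that depends on the past.
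- $\rho=0$, every step is a restart, and $s_t$ is drawn afresh from $\mu_{\theta_t}$ (i.i.d. sampling).

A single trajectory satisfies Assumption 6 with $\rho=1$.

The *standard schedule* $\mathcal T_\rho$ is given by $\tau_1=1$ and $\tau_{j+1}=\tau_j+\lceil\tau_j^\rho\rceil$. It satisfies the displayed inequality with $C_{\mathcal T}=2$, because each complete rollout contributes at least $1/2$ to the sum.

### 4.2 Concentration Bound Results

We take $\alpha_t=c_\alpha(1+t)^{-\nu}$ and $\beta_t=c_\beta(1+t)^{-\sigma}$ with $0<\nu<\sigma\le1$. If $\sigma=1$, we require $2mc_\beta>1$. Let $\theta^*$ maximise $L$ on $\bar C$, and define
$$\Delta_0=\frac{B\epsilon_{\rm app}}m,\qquad p_n(\Delta)=P\Big(\sup_{k\ge n}\|\theta_k-\theta^*\|>\Delta\Big),\qquad \omega=\min\{\nu,\,2(\sigma-\nu),\,\rho\},$$
where $\rho$ is omitted from the minimum when $\rho=0$. Assumptions 1–6 are in force throughout. Constants may depend on the MDP, the features, the policies, the step sizes, $C_{\mathcal T}$ and the initial iterates.

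**Theorem 1 (Long rollouts).** Let $\rho\ge\sigma-\nu$. There are constants $C_1,C_2$ such that, for every $x\ge0$, Algorithm 1 satisfies
$$P\Big(\|\theta_k-\theta^*\|\le\Delta_0+C_1k^{-\omega/2}+C_1\sqrt{x/k^\sigma},\ \ \forall k\ge1\Big)\ge1-C_2e^{-x}.$$
In particular, for each $\Delta>\Delta_0$ there is $c>0$ with $p_n(\Delta)\le\exp(-cn^\sigma)$ for all large $n$. For the projected variant, both statements hold for every $\rho\in[0,1]$.

**Theorem 2 (Short rollouts).** Let $0\le\rho<\sigma-\nu$. For each $\Delta>\Delta_0$ there is $c>0$ such that Algorithm 1 satisfies
$$p_n(\Delta)\le\exp(-cn^{\nu+\rho}\log n)\qquad\text{for all large }n.$$

**Theorem 3 (Sharpness).** Consider the MDP of Section 5, for which $\epsilon_{\rm app}=0$. Take $\mathcal T=\emptyset$ or $\mathcal T=\mathcal T_\rho$, with restarts from the stationary distribution, and let $0<\Delta<1$. There are $c,C>0$ such that the following hold for all large $n$.

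(a) With or without the critic projection, $p_n(\Delta)\ge\exp(-Cn^\sigma)$.

(b) Without it, if $\mathcal T=\mathcal T_\rho$ and $\rho<\sigma-\nu$, then $p_n(\Delta)\ge\exp(-Cn^{\nu+\rho}\log n)$.

(c) Without it, even on a single trajectory,
$$P\Big(\max_{n\le k\le2n}|v_k|\ge H\Big)\ge\exp(-CHn^\nu)\qquad\text{for }1\le H\le cn^{\min\{\nu,1-\nu\}}.$$

By (c), the critic leaves any fixed ball with a probability far larger than $e^{-cn^\sigma}$. Theorem 1 therefore cannot be obtained by arguing that the projection is inactive.

**Corollary 1.** Let $\sigma=1$, $\nu=1/2$ and $\Delta>\Delta_0$. Let $n_0(\epsilon)$ be the first $n$ with $p_n(\Delta)\le\epsilon$. For Algorithm 1, as $\epsilon\to0$,
$$n_0(\epsilon)=\begin{cases}O\big(\log(1/\epsilon)\big),&\rho\ge1/2,\\[2pt] O\Big(\big(\tfrac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\big)^{2/(1+2\rho)}\Big),&\rho<1/2.\end{cases}$$
Both orders are attained in the setting of Theorem 3.

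The proof of the upper bounds runs as follows. We write $v_t=\bar v_t+w_t$, where $\bar v_t$ is a projected critic run on the same data. We construct norms in which, on every path, the excess $w_t$ shrinks in proportion to the TD error that it passes to the actor. This shrinkage pays for the actor's displacement in a joint Lyapunov function. Restarts can replenish $w_t$ at relative rate $\alpha_tt^{-\rho}$, and this rate is $O(\beta_t)$ exactly when $\rho\ge\sigma-\nu$.

## 5 An Illustrative Example

We give an explicit example in place of simulations. Let $S=\{1,2\}$, $A=\{-1,0,1\}$, $\bar C=[-1,1]$ and
$$P(s'|s,a)=\tfrac12,\qquad r(s,a)=\mathbf 1\{a=0\},\qquad\pi_\theta(a|s)\propto e^{\theta a},\qquad\phi(1)=\tfrac12,\quad\phi(2)=1.$$
Then $\mu_\theta$ is uniform, $\mathbf A_\theta=-1/16$, $V^\theta\equiv0$ and $v^*(\theta)=0$. Also $\psi_\theta(s,a)=a-\bar a(\theta)$, where $\bar a(\theta)$ is the mean action. With $u=\cosh\theta\in[1,1.55]$,
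$$L(\theta)=\frac1{1+2u},\qquad L''(\theta)=\frac{4u^2-2u-8}{(1+2u)^3}<0.$$
So Assumptions 1–5 hold, $\epsilon_{\rm app}=0$ and $\theta^*=0$.

The states $s_1,s_2,\dots$ are i.i.d. uniform under every schedule in Theorem 3. The schedules differ only in whether $s'_t$ is reused as $s_{t+1}$. The threshold is therefore not a mixing effect.

## 6 Conclusions and Future Work

We showed that the critic projection improves the worst-case order of the actor's exit exponent exactly when the rollout exponent is below $\sigma-\nu$. The floor $\Delta_0$ is explicit. The other constants come from an induction over the transitions of the MDP and may be very large, and we have not optimised the deterministic term $k^{-\omega/2}$. Effective constants, eligibility traces and infinite state spaces remain open.

## A Appendix

### A.1 Proof of Main Result

The positive constants $c,C,t_0$ may change from line to line. They never depend on the time indices or on $R,T,H,x,\delta$. Put
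$$\bar\rho=\min\{\rho,\sigma-\nu\},\qquad g(\theta)=(\|\theta-\theta^*\|-\Delta_0)_+^2,\qquad X_t=(s_t,a_t,s'_t).$$
Let $\mathcal F_t$ be the history before $a_t$ is drawn if $\rho>0$, and before $s_t$ is drawn if $\rho=0$.

We use three elementary facts. First, $|L_t|\le C$ on every path, since $L_{t+1}$ is a convex combination of $L_t$ and $r_t$ once $K\alpha_t\le1$.

Second, Assumption 4 bounds the matrix
$$Z_\theta=\sum_{j\ge0}(P_\theta^j-\mathbf 1\mu_\theta^\top)=(I-P_\theta+\mathbf 1\mu_\theta^\top)^{-1}-\mathbf 1\mu_\theta^\top.$$
Since $\mu_\theta^\top-\mu_{\theta'}^\top=\mu_\theta^\top(P_\theta-P_{\theta'})Z_{\theta'}$, the maps $\mu_\theta$, $Z_\theta$, $L(\theta)$ and $v^*(\theta)$ are Lipschitz on $\bar C$.

Third, $s$ and $s'$ have the same law under $\mathbb E_\theta$, so
$$\mathbb E_\theta\langle\phi(s')-\phi(s),x\rangle^2=-2x^\top\mathbf A_\theta x\ge2\lambda\|x\|^2.\tag{1}$$

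A *word* is a finite sequence $(i_k,j_k,h_k)_{0\le k<n}$ of edges $(i_k,j_k)\in S\times S$ and weights $h_k\ge0$. Its *orbit* from $x_0$ is given by
$$x_{k+1}=x_k+h_kD_k\phi(i_k),\qquad D_k=\langle\phi(j_k)-\phi(i_k),x_k\rangle.$$
Its *defect* is $\sum_{k\le n-2}\|h_k\mathbf e_{j_k}-h_{k+1}\mathbf e_{i_{k+1}}\|_1$, where the $\mathbf e_s$ are the unit vectors of $\mathbb R^S$. An unbroken path with nonincreasing weights has defect at most $h_0$.

The proof rests on four lemmas.

**Lemma 1.** There is $\bar h>0$, and for each $J$ a constant $C(J)$, with the following property. Every orbit of a word with weights at most $\bar h$ and defect at most $J$ satisfies $\sum_kh_k|D_k|\le C(J)\|x_0\|$.

**Lemma 2.** Let $\rho>0$. For $t\ge t_0$ and $s\in S$ there are norms with $\|x\|\le\|x\|_{t,s}\le C\|x\|$ and the following property. Let $D=\langle\phi(s')-\phi(s),x\rangle$, and let $s''=s'$ unless $t+1\in\mathcal T$. Then
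$$\|x+\alpha_tD\phi(s)\|_{t+1,s''}\le(1+C\alpha_tt^{-\bar\rho})\|x\|_{t,s}-\alpha_t|D|.$$

**Lemma 3.** For all large $n$ and $1\le T\le n/2$, Algorithm 1 satisfies
$$P\Big(\|v_n\|>C(1+Tn^{-\nu})\exp(CTn^{-\nu-\bar\rho})\Big)\le Ce^{-cT}.$$

**Lemma 4.** Let $t_0\le l\le n$ and $1\le R\le l^{\sigma-\nu}$. Put $\Omega_n=\{\|v_k\|\le Rk^{\bar\rho}\text{ for all }l\le k\le n\}$. For all $x\ge0$,
$$P\big(\Omega_n\cap\{g(\theta_n)>x\}\big)\le\exp\Big(-\frac{cxn^\sigma}R+C\Big[\frac{l^\sigma}R+l^{\nu+\bar\rho}+n^{\sigma-\omega}\Big]\Big).$$
For the projected variant, this holds with $R=1$ and with $\Omega_n$ replaced by the whole sample space.

**Proof of Theorem 1.** We first show that, for all $n\ge1$ and $\delta>0$,
$$P\big(g(\theta_n)>Cn^{-\omega}+\delta^2\big)\le Ce^{-c\delta^2n^\sigma}.\tag{2}$$
We may assume $\delta\le\operatorname{diam}\bar C$. Put $l=\lceil(\varepsilon\delta^2)^{1/\sigma}n\rceil$ for a small constant $\varepsilon$, so that $l\le n$. If $l$ is below a fixed constant, then $\delta^2n^\sigma$ is bounded and (2) holds after enlarging $C$. Otherwise $\varepsilon\delta^2n^\sigma\le l^\sigma\le2\varepsilon\delta^2n^\sigma$.

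For Algorithm 1 we have $\bar\rho=\sigma-\nu$. Lemma 3 with $T=k^\sigma/2$ gives a constant $R\ge1$ such that $P(\|v_k\|>Rk^{\bar\rho})\le Ce^{-ck^\sigma}$. Hence $P(\Omega_n^c)\le Ce^{-cl^\sigma}$. For the projected variant this term is absent.

In both cases $l^{\nu+\bar\rho}\le l^\sigma$. Lemma 4 then gives (2), provided that $\varepsilon$ is small and the constant in front of $n^{-\omega}$ is large.

Now apply (2) at each time $k$ with $\delta^2=k^{-\omega}+x/(ck^\sigma)$. The failure probabilities sum to at most $Ce^{-x}\sum_ke^{-ck^{\sigma-\omega}}\le C_2e^{-x}$, because $\omega<\sigma$. This proves the first claim. For the second, take $x=(\Delta-\Delta_0)^2n^\sigma/(2C_1)^2$. ∎

**Proof of Theorem 2.** Here $\bar\rho=\rho$. Put
$$\eta=\tfrac12\min\{\omega,\sigma-\nu-\rho\},\qquad R=n^\eta,\qquad l=\lceil\varepsilon n\rceil,\qquad x=(\Delta-\Delta_0)^2.$$
For small $\varepsilon=\varepsilon(\Delta)$ and large $n$, the bound in Lemma 4 is at most $\exp(-cn^{\sigma-\eta})$, where $c$ now depends on $\Delta$. Note that $\sigma-\eta>\nu+\rho$.

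For $l\le k\le n$, apply Lemma 3 with $T=\varepsilon'k^{\nu+\rho}\log k$. The threshold there is $C(1+\varepsilon'k^\rho\log k)k^{C\varepsilon'}$. This is at most $Rk^\rho$ for small $\varepsilon'$ and large $n$. So $P(\Omega_n^c)\le Cn\exp(-cn^{\nu+\rho}\log n)$.

Adding the two bounds gives $P(\|\theta_n-\theta^*\|>\Delta)\le\exp(-cn^{\nu+\rho}\log n)$ for large $n$. Summing over later times only changes $c$. ∎

**Proof of Theorem 3.** Each draw of an action, a successor or a restart state takes each possible value with probability bounded below. So any continuation of length $T$, chosen on the basis of $\mathcal F_n$, has conditional probability at least $e^{-CT}$. It suffices to exhibit short continuations. Unless stated otherwise, we choose $s_{t+1}=s'_t$ at restarts.

We say that a step *holds* the state if $s'_t=s_t$. On such a step, $\delta_t=r_t-L_t$. For the unprojected critic this gives
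$$v_{t+1}-v_t=\phi(s_t)(L_{t+1}-L_t)/K.\tag{3}$$

(a) Hold the state and alternate the actions $0$ and $1$. Over a pair of steps, $L_t-\frac12$ is multiplied by $(1-K\alpha_t)(1-K\alpha_{t+1})$, up to an additive error $O(\alpha_t^2)$. So $|L_t-\frac12|\le\frac1{12}$ from time $n+O(n^\nu)$ onwards.

After that, as long as $|\theta_t|\le\Delta$, each pair changes $\theta_t$ by
$$\beta_t\big[-(1-L_t)\bar a-L_t(1-\bar a)+o(1)\big]=\beta_t\big[-\tfrac12+(2\bar a-1)(L_t-\tfrac12)+o(1)\big]\le-\beta_t/8,$$
where $\bar a=\bar a(\theta_t)$. Thus $|\theta_t|$ exceeds $\Delta$ within $O(n^\sigma)$ steps.

(c) While holding the state, bring $L_t$ to $\frac14+O(\alpha_n)$. This takes $O(n^\nu)$ steps and changes $v_t$ by $O(1)$. Then repeat the following cycle.

1. Move to state 2, and hold it with action $0$ until $L_t\ge\frac34$.
2. Move to state 1, and hold it with action $1$ until $L_t\le\frac14$.

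Before time $2n$, a cycle takes $O(n^\nu)$ steps. By (3), as long as $|v_t|<H\le cn^\nu$, it increases $v_t$ by
$$\frac1K\Big(1\cdot\frac12-\frac12\cdot\frac12\Big)+O\big(\alpha_n(1+H)\big)\ge\frac1{8K}.$$
So $|v_t|$ reaches $H$ within $O(Hn^\nu)$ steps. This is at most $n$ steps, since $H\le cn^{1-\nu}$.

(b) Let $\bar L$ be a deterministic bound on $|L_t|$. Use the continuation in (c) to reach $|v_t|\ge1+\bar L/K$ in $O(n^\nu)$ steps. From then on, always play action $1$. At each restart, start in state 1 and move to state 2. At all other times, hold the state. Then
$$L_{t+1}=(1-K\alpha_t)L_t,\qquad v_{t+1}=\big(1+\tfrac14\alpha_t\mathbf 1\{t\in\mathcal T\}\big)v_t-\alpha_tL_t\phi(s_t).$$
Over this phase $\sum_t\alpha_t|L_t|\le\bar L/K$. Hence $|v_t|$ is at least the product of the factors $1+\alpha_k/4$ over the restarts of the phase so far.

After $O(n^\nu\log n)$ restarts, we have $|v_t|\ge n^2$. This takes $O(n^{\nu+\rho}\log n)=o(n)$ steps. At the next restart, $\delta_t=v_t/2-L_t$ and $\psi_{\theta_t}(1,1)=1-\bar a(\theta_t)\ge c$. The actor's step then exceeds 2 in absolute value, so $|\theta_{t+1}|=1>\Delta$. ∎

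### A.2 Proof of Corollary

The sequence $p_n(\Delta)$ is nonincreasing. For $\rho\ge1/2$, Theorem 1 gives $p_n(\Delta)\le e^{-cn}$, which yields the first case.

For $\rho<1/2$, put $\chi=\rho+1/2$. Theorem 2 gives $p_n(\Delta)\le\exp(-cn^\chi\log n)$. The solution of $cn^\chi\log n=\log(1/\epsilon)$ has order $(\log(1/\epsilon)/\log\log(1/\epsilon))^{1/\chi}$, which yields the second case. Parts (a) and (b) of Theorem 3 give the matching lower bounds in the same way. ∎

### A.3 Proof of Lemmas

#### A.3.1 Proof of Lemma 1

Write $\ell=\sum_kh_k|D_k|$ and $Q=\sum_kh_kD_k^2$. Consider words whose positive weights all lie on edges of a set $\mathcal G\subset S\times S$. By induction on $|\mathcal G|$, we prove that for some $\bar h=\bar h(\mathcal G)>0$,
$$\ell\le C(J)\min\{\|x_0\|,\sqrt Q\}.\tag{4}$$
Since $\max_k\|x_k\|\le\|x_0\|+\ell$ and $Q\le2\ell\max_k\|x_k\|$, the bound (4) implies
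$$\max_k\|x_k\|+\ell+\sqrt Q\le C(J)\|x_0\|.\tag{5}$$

The case $\mathcal G=\emptyset$ is trivial. Assume (4) for all proper subsets of $\mathcal G$, and let $\bar h\le1/2$ be valid for all of them. Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{\phi(j)-\phi(i):(i,j)\in\mathcal G\}$. The *mass* of an edge in a word is the sum of its weights.

*Step 1: light words.* Call a word light if some $e\in\mathcal G$ has mass at most 2. Setting the weights of $e$ to zero gives a reduced word with defect at most $J+4$. The induction hypothesis applies to the reduced word and to all its suffixes.

Let $x'$ be the reduced orbit from $x_0$. By linearity, $x-x'$ is the sum, over the $e$-steps $k$, of the reduced orbits started from $h_kD_k\phi(i_k)$ at time $k+1$. So (5) gives, for every index $t$,
$$\|x_t\|\le C(J)\Big(\|x_0\|+\sum_{e\text{-steps }k<t}h_k\|x_k\|\Big).$$
By Gronwall's inequality, $\max_t\|x_t\|\le C(J)\|x_0\|$. Together with the Cauchy–Schwarz inequality, this gives
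$$G:=\sum_{e\text{-steps}}h_k|D_k|\le\min\{C(J)\|x_0\|,\sqrt{2Q}\}.$$

Let $\ell'$ and $Q'$ be the functionals $\ell$ and $Q$ computed with the reduced weights. Both $\ell'$ and $\sqrt{Q'}$ are seminorms on sequences, so (5) gives $\ell'(x-x')+\sqrt{Q'(x-x')}\le C(J)G$. Consequently,
$$\ell=\ell'(x)+G\le\ell'(x')+C(J)G,\qquad\ell'(x')\le C(J)\min\{\|x_0\|,\sqrt Q+C(J)G\}.$$
Replacing $x_0$ by $\Pi x_0$ changes none of the products $h_kD_k$. Hence light words satisfy
$$\ell\le C(J)\min\{\|\Pi x_0\|,\sqrt Q\}.\tag{6}$$

*Step 2: one round.* Cut a general word into consecutive rounds. A round is *complete*, and ends, as soon as every edge of $\mathcal G$ has mass at least 1 in it. Every round is light, including a final incomplete one.

Consider a complete round with defect $J'\le J$. Index it from $0$, let $\ell$ and $Q$ refer to this round, and put $u_k=\Pi x_k$. Each $(i,j)\in\mathcal G$ has mass at least 1, so it occurs at some step with $|D_k|\le\sqrt Q$. Therefore $|\langle\phi(j)-\phi(i),u_0\rangle|\le\sqrt Q+2\ell$. These differences span the range of $\Pi$, so (6) gives
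$$\|u_0\|\le C(J)\sqrt Q.\tag{7}$$

Put $f_k(s)=\langle\phi(s),u_k\rangle$. When $h_k>0$ we have $D_k=f_k(j_k)-f_k(i_k)$, and hence
$$\|u_{k+1}\|^2-\|u_k\|^2\le2h_kD_kf_k(i_k)+h_k^2D_k^2\le-\tfrac12h_kD_k^2+h_k\big[f_k(j_k)^2-f_k(i_k)^2\big].$$
Let $M=\max_k\|u_k\|$. Then
$$h_kf_k(j_k)^2-h_{k+1}f_{k+1}(i_{k+1})^2\le2\bar hMh_k|D_k|+M^2\|h_k\mathbf e_{j_k}-h_{k+1}\mathbf e_{i_{k+1}}\|_1.$$
Summing over the round gives
$$\|u_{\rm end}\|^2\le\|u_0\|^2-Q/2+(\bar h+J')M^2+2\bar hM\ell.$$

If $J'\le1$, we may use (6) and (7) with $J=1$. This yields
$$\|u_{\rm end}\|^2\le\big(1-2c_0+C_0(\bar h+J')\big)\|u_0\|^2.$$
The constants $c_0\in(0,1/2)$ and $C_0$ do not depend on $J$, and they remain valid if $\bar h$ is decreased. Choose $\eta\le1$ with $2C_0\eta\le c_0$, and decrease $\bar h$ so that $\bar h\le\eta$. Every complete round with defect at most $\eta$ then multiplies $\|\Pi x\|$ by at most $\sqrt{1-c_0}$.

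*Step 3: all rounds.* At most $J/\eta$ rounds have defect above $\eta$. By (6), each of these multiplies $\|\Pi x\|$ by at most $C(J)$. So the values of $\|\Pi x\|$ at the starts of the rounds sum to at most $C(J)\|\Pi x_0\|$. Summing (6) over the rounds gives $\ell\le C(J)\|\Pi x_0\|$ for the whole word.

If the first round is complete, (7) now gives $\ell\le C(J)\sqrt Q$. Otherwise the whole word is light, and (6) applies. This proves (4). Taking $\mathcal G=S\times S$ proves the lemma. ∎

#### A.3.2 Proof of Lemma 2

Take $t_0$ with $\alpha_{t_0}\le\bar h$. Put $\Sigma(t,n)=\sum_{k=t}^{n-1}\alpha_kk^{-\bar\rho}$. For a constant $\Lambda$ chosen below, define
$$\|x\|_{t,s}=\sup\Big\{\sum_{k=t}^{n-1}e^{-\Lambda\Sigma(t,k)}\alpha_k|D_k|+e^{-\Lambda\Sigma(t,n)}\|x_n\|\Big\}.$$
The supremum is over $n\ge t$ and over words $(i_k,j_k,\alpha_k)_{t\le k<n}$ with $i_t=s$ and with $i_{k+1}=j_k$ unless $k+1\in\mathcal T$. The orbit starts from $x_t=x$. This is a supremum of seminorms, and the choice $n=t$ gives $\|x\|_{t,s}\ge\|x\|$.

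For the upper bound, cut $[t,n)$ into intervals on which $\Sigma$ increases by an amount in $[1,2]$, allowing a smaller increase on the last one. On such an interval $[t_1,t_2)$, Assumption 6 and summation by parts give
$$\sum_{k=t_1}^{t_2-1}\alpha_k\mathbf 1\{k+1\in\mathcal T\}\le C_{\mathcal T}\big(\alpha_{t_1}+\Sigma(t_1,t_2)\big)\le3C_{\mathcal T}.$$
So the defect on the interval is at most $J=1+6C_{\mathcal T}$.

By Lemma 1, the interval contributes at most $C(J)\|x_{t_1}\|$ to $\sum\alpha_k|D_k|$, and it multiplies $\|x\|$ by at most $1+C(J)$. With $e^\Lambda=2(1+C(J))$, a geometric series gives $\|x\|_{t,s}\le C\|x\|$.

Finally, prepending the edge $(s,s')$ to a word that starts from $s''$ at time $t+1$ shows that
$$\|x\|_{t,s}\ge\alpha_t|D|+e^{-\Lambda\alpha_tt^{-\bar\rho}}\|x+\alpha_tD\phi(s)\|_{t+1,s''}.$$
Rearranging proves the lemma. ∎

#### A.3.3 Proof of Lemma 3

We construct a process $Y_t$ with $Y_{t+1}-Y_t\le\alpha_t\zeta_t$ and $|\zeta_t|\le C$. It will satisfy, for some integer $q$ and constant $Y^*$,
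$$\mathbb E\Big[\sum_{k=t}^{t+q-1}\alpha_k\zeta_k\,\Big|\,\mathcal F_t\Big]\le-c\alpha_t\qquad\text{on }\{Y_t>Y^*\},\quad t\ge t_0.\tag{8}$$

*Case $\rho=0$.* Take $q=1$ and
$$Y_t=\log(1+\|v_t\|^2),\qquad\zeta_t=\frac{2\delta_t\langle v_t,\phi(s_t)\rangle+\alpha_t\delta_t^2}{1+\|v_t\|^2}.$$
By Assumption 2, $\mathbb E[\zeta_t|\mathcal F_t]\le(-2\lambda\|v_t\|^2+C\|v_t\|)/(1+\|v_t\|^2)+C\alpha_t$. This gives (8).

*Case $\rho>0$.* Put $N_t=\|v_t\|_{t,s_t}$ and $d_t=|\langle\phi(s'_t)-\phi(s_t),v_t\rangle|$. By Lemma 2,
$$N_{t+1}\le(1+C\alpha_tt^{-\bar\rho})N_t-\alpha_td_t+C\alpha_t.\tag{9}$$
Take $Y_t=\log(1+N_t)$ and $\zeta_t=Ct^{-\bar\rho}+(C-d_t)/(1+N_t)$.

Let $q=\lceil2C_{\mathcal T}+1\rceil|S|$. For $t\ge t_0$, a block of $q$ steps contains at most $2C_{\mathcal T}$ restarts. It therefore contains an unbroken run of $|S|$ steps.

By (1), some edge $(s,s')$ with positive stationary probability has $|\langle\phi(s')-\phi(s),v_t\rangle|\ge\sqrt{2\lambda}\|v_t\|$. By Assumptions 3 and 4, the state $s$ can be reached from every state in fewer than $|S|$ steps. All possible transitions have probabilities bounded below, uniformly in $\theta$. So this edge is traversed during the block with conditional probability at least $c$.

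During the block, $\|v_k-v_t\|\le C\alpha_t(1+\|v_t\|)$. If $Y^*$ and $t_0$ are large, then $d_k/(1+N_k)\ge c$ at the traversal, while the positive terms of $\zeta_k$ are as small as we wish. This gives (8).

*Excursions.* Enlarge $Y^*$ so that $Y_{t_0}\le Y^*$ on every path. Let $\tau$ be the last time in $[t_0,n]$ with $Y_\tau\le Y^*$. On $\{\tau=n-k\}$ with $k\ge1$, we have $\sum_{t=n-k}^{n-1}\alpha_t\zeta_t>0$, and $Y_t>Y^*$ throughout $(n-k,n]$.

Suppose first that $k\le n/2$. Group the terms after the first into blocks of length $q$, leaving $O(1)$ terms over. Each block sum is $O(\alpha_n)$. On the event above, its conditional mean is at most $-c\alpha_n$ by (8). The centred block sums must therefore total at least $\alpha_n(ck-C)$, and Azuma's inequality gives $P(\tau=n-k)\le Ce^{-ck}$.

Suppose next that $k>n/2$. The terms before time $\varepsilon n$ total at most $C(\varepsilon n)^{1-\nu}$. For a small fixed $\varepsilon$, this is less than half of the drift $cn^{1-\nu}$ accumulated on $[n/2,n]$. Azuma's inequality applied to the remaining blocks gives $P(\tau=n-k)\le Ce^{-cn}\le Ce^{-ck}$.

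Hence $P(n-\tau>T)\le Ce^{-cT}$. On the complementary event, iterate (9) from time $\tau$ if $\rho>0$, or use $Y_n\le Y^*+CT\alpha_n$ if $\rho=0$. Either gives the stated bound on $\|v_n\|$. ∎

#### A.3.4 Proof of Lemma 4

*Step 1: a shadow critic.* Let $\Gamma$ be the projection onto the ball of radius $U_v=2+\max_\theta\|v^*(\theta)\|$ centred at the origin. On the data generated by Algorithm 1, define $\bar v_0=0$ and
$$\bar\delta_t=r_t-L_t+\langle\phi(s'_t)-\phi(s_t),\bar v_t\rangle,\qquad\bar v_{t+1}=\Gamma(\bar v_t+\alpha_t\bar\delta_t\phi(s_t)).$$
Put
$$y_t=L_t-L(\theta_t),\quad z_t=\bar v_t-v^*(\theta_t),\quad w_t=v_t-\bar v_t,\quad D_t=\langle\phi(s'_t)-\phi(s_t),w_t\rangle.$$
Then $y_t$, $z_t$ and $\bar\delta_t$ are bounded, and $\delta_t=\bar\delta_t+D_t$. For $t\ge t_0$, the projection $\Gamma$ acts only when $\|z_t\|\ge1$. Therefore
$$w_{t+1}=w_t+\alpha_tD_t\phi(s_t)+e_t,\qquad\|e_t\|\le C\alpha_t\|z_t\|^2.\tag{10}$$

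For the projected variant, take instead $\bar v_t=v_t$ and $w_t=0$. In Step 3 below take $N_t=0$ and $f=0$, and replace every $\Omega_t$ by the whole sample space.

*Step 2: the bounded variables.* The function $g$ is the squared distance to a ball. So $\nabla g$ is 2-Lipschitz and $\|\nabla g\|=2\sqrt g$. Also $g\circ\bar\Gamma\le g$, because $\theta^*\in\bar C$.

Write $\psi_t=\psi_{\theta_t}(s_t,a_t)$ and $\theta'=\bar\Gamma(\theta_t+\beta_t\bar\delta_t\psi_t)$. Then $\|\theta'-\theta_t\|\le C\beta_t$ and $\|\theta_{t+1}-\theta'\|\le B\beta_t|D_t|$. The three left-hand sides below are Lipschitz functions of $\theta_{t+1}\in\bar C$. Replacing $\theta_{t+1}$ by $\theta'$ and expanding gives
$$\begin{aligned}
g(\theta_{t+1})&\le g(\theta_t)+\beta_t\langle\nabla g(\theta_t),\bar\delta_t\psi_t\rangle+C\beta_t^2+C_3\beta_t|D_t|,\\
\|z_{t+1}\|^2&\le\|z_t\|^2+2\alpha_t\langle z_t,\bar\delta_t\phi(s_t)\rangle+C(\alpha_t^2+\beta_t\|z_t\|+\beta_t|D_t|),\\
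y_{t+1}^2&\le y_t^2+2K\alpha_ty_t(r_t-L_t)+C(\alpha_t^2+\beta_t|y_t|+\beta_t|D_t|).
\end{aligned}\tag{11}$$

Let $\xi_t=(\theta_t,L_t,\bar v_t,w_t)$. For a fixed value $\xi=(\theta,\hat L,\bar v,w)$ and a transition $X=(s,a,s')$, define $y,z,\bar\delta,D$ by the same formulas. The score has conditional mean zero given $s$, so the policy gradient theorem gives
$$\|\mathbb E_\theta[\bar\delta\psi_\theta]-\nabla L(\theta)\|=\big\|\mathbb E_\theta[(\phi(s')^\top\bar v-V^\theta(s'))\psi_\theta]\big\|\le B(\epsilon_{\rm app}+\|z\|).$$
Assumption 5 and the optimality of $\theta^*$ give $\langle\nabla L(\theta),\theta-\theta^*\rangle\le-m\|\theta-\theta^*\|^2$. Using $\Delta_0=B\epsilon_{\rm app}/m$ and Assumption 2, we obtain
$$\begin{aligned}
\mathbb E_\theta\langle\nabla g,\bar\delta\psi_\theta\rangle&\le-2mg+2B\sqrt g\,\|z\|,\\
\mathbb E_\theta\langle z,\bar\delta\phi(s)\rangle&\le-\lambda\|z\|^2+|y|\|z\|,\\
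\mathbb E_\theta[y(r-\hat L)]&=-y^2.
\end{aligned}\tag{12}$$

*Step 3: the excess.* On $\Omega_t$ we have $\|w_t\|\le(1+U_v)Rt^{\bar\rho}$. We construct $N_t\in[0,C\|w_t\|]$ and a function $f(w,X)$ such that, on $\Omega_t$,
$$\frac{N_{t+1}}{\alpha_t}-\frac{N_t}{\alpha_{t-1}}\le-|D_t|+f(w_t,X_t)+C_4\|z_t\|^2,\tag{13}$$
and such that, at $w=w_t$,
$$|f(w,\cdot)|\le C\min\{\|w\|,R\},\qquad\mathbb E_\theta f(w,X)\le-c\min\{\|w\|,R\}.\tag{14}$$

If $\rho>0$, take $N_t=2\|w_t\|_{t,s_t}$. We have $\alpha_t^{-1}-\alpha_{t-1}^{-1}\le Ct^{\nu-1}\le Ct^{-\bar\rho}$. By Lemma 2 and (10), the left side of (13) is at most
$$-2|D_t|+Ct^{-\bar\rho}\|w_t\|+C_4\|z_t\|^2.$$
Let $R'$ be a sufficiently large constant multiple of $R$. On $\Omega_t$, for $t\ge t_0$, the middle term is at most $\frac\lambda2\min\{\|w_t\|,R'\}$. So (13) holds with
$$f(w,X)=-\min\{|D|,2R'\}+\tfrac\lambda2\min\{\|w\|,R'\}.$$
Since $|D|\le2\|w\|$, (1) gives $\mathbb E_\theta|D|\ge\lambda\|w\|$. Also $\min\{|D|,2R'\}\ge|D|\min\{1,R'/\|w\|\}$. Hence (14) holds for every $w$. Moreover, $f$ is $C$-Lipschitz in $w$.

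If $\rho=0$, take $N_t=4\|w_t\|/\lambda$ and
$$f(w,X)=3\|w\|+\frac{4D\langle\phi(s),w\rangle}{\lambda\|w\|},\qquad f(0,X)=0.$$
Then (13) follows for $t\ge t_0$ from (10), from $|D|\le2\|w\|$, and from
$$\|w+\alpha D\phi(s)\|\le\|w\|+\alpha D\langle\phi(s),w\rangle/\|w\|+2\alpha^2\|w\|.$$
Assumption 2 gives $\mathbb E_\theta f\le-\|w\|$. Since $\|w_t\|\le CR$ on $\Omega_t$, (14) follows.

*Step 4: a joint Lyapunov function.* By the step-size conditions, there is $m_1\in(0,2m)$ with $\beta_t^{-1}-\beta_{t-1}^{-1}\le m_1$ for $t\ge t_0$. Put $k_1=C_3+2$, and define
$$\begin{aligned}
\Phi_t&=\frac{g(\theta_t)}{\beta_{t-1}}+\frac{k_1N_t+k_2\|z_t\|^2+k_3y_t^2}{\alpha_{t-1}},\\
\mathcal E(\xi)&=g+\|z\|^2+y^2+\min\{\|w\|,R\},\\
F(\xi,X)&=m_1g+\langle\nabla g,\bar\delta\psi_\theta\rangle+k_1f+(k_1C_4+1)\|z\|^2+y^2\\
&\qquad+2k_2\langle z,\bar\delta\phi(s)\rangle+2Kk_3y(r-\hat L).
\end{aligned}$$
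Let $\bar F(\xi)=\mathbb E_\theta F(\xi,X)$. Choose $k_2$ large, and then $k_3$ large. By (12), (14) and Young's inequality,
$$\bar F\le-c\,\mathcal E,\qquad|F|\le C\sqrt{R\mathcal E}\le CR.\tag{15}$$
For $\rho=0$, these bounds are asserted and used only at $\xi_t$ on $\Omega_t$.

Now combine (11) and (13). For $t\ge t_0$, the total coefficient of $|D_t|$ is at most $C_3+C\beta_t/\alpha_t-k_1\le-1$. Also
$$C\frac{\beta_t}{\alpha_t}(\|z_t\|+|y_t|)+(\alpha_t^{-1}-\alpha_{t-1}^{-1})(k_2\|z_t\|^2+k_3y_t^2)\le\|z_t\|^2+y_t^2+C\frac{\beta_t^2}{\alpha_t^2}.$$
Hence, on $\Omega_t$,
$$\Phi_{t+1}-\Phi_t\le F(\xi_t,X_t)-|D_t|+Ct^{-\omega}.\tag{16}$$

*Step 5: Markov noise and restarts.* We construct an adapted process $W_t$ with $|W_t-\Phi_t|\le CR$ such that, on $\Omega_t$,
$$W_{t+1}-W_t\le-c\,\mathcal E(\xi_t)+M_{t+1}+CRt^{-\omega},\tag{17}$$
where $\mathbb E[M_{t+1}|\mathcal F_t]=0$ and $|M_{t+1}|\le C\sqrt{R\mathcal E(\xi_t)}$.

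If $\rho=0$, take $W_t=\Phi_t$ and $M_{t+1}=F(\xi_t,X_t)-\bar F(\xi_t)$.

If $\rho>0$, put $\hat F(\xi,s)=\mathbb E[F(\xi,X)\mid s]$ under $\pi_\theta$, and let $U(\xi,\cdot)=Z_\theta\hat F(\xi,\cdot)$. Then $U-P_\theta U=\hat F-\bar F$ and $|U|\le C\sqrt{R\mathcal E}\le C_5R$. So
$$M_{t+1}=F(\xi_t,X_t)-\bar F(\xi_t)+U(\xi_t,s'_t)-U(\xi_t,s_t)$$
has the required properties.

The function $U$ is $C$-Lipschitz in $(\hat L,\bar v,w)$ and $CR$-Lipschitz in $\theta$. Since $R\le l^{\sigma-\nu}$, we have $R\beta_t\le C\alpha_t$ for $t\ge l$. Therefore
$$U(\xi_{t+1},s_{t+1})-U(\xi_t,s'_t)\le C\alpha_t(1+|D_t|)+2C_5R\,\mathbf 1\{t+1\in\mathcal T\}.$$
The term $C\alpha_t|D_t|$ is absorbed by $-|D_t|$ in (16).

To spread the restart term over time, define
$$\varsigma_t=\sup_{j\ge t}\sum_{k=t}^{j-1}\big(\mathbf 1\{k+1\in\mathcal T\}-C_{\mathcal T}k^{-\rho}\big)\in[0,C_{\mathcal T}].$$
It satisfies $\varsigma_{t+1}-\varsigma_t\le C_{\mathcal T}t^{-\rho}-\mathbf 1\{t+1\in\mathcal T\}$. So $W_t=\Phi_t+U(\xi_t,s_t)+2C_5R\varsigma_t$ satisfies (17).

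*Step 6: exponential moments.* Put $\hat W_t=\kappa W_t/R$ for a small constant $\kappa>0$. By (17) and Hoeffding's lemma, on $\Omega_t$,
$$\mathbb E[e^{\hat W_{t+1}}|\mathcal F_t]\le\exp\big(\hat W_t-c\,\mathcal E(\xi_t)/R+Ct^{-\omega}\big).$$

Because $\bar\rho\le\sigma-\nu$, on $\Omega_t$ we have $(\beta_t/\alpha_{t-1})\|w_t\|\le C\min\{\|w_t\|,R\}$. Hence $\beta_tW_t\le C\mathcal E(\xi_t)+CR\beta_t$. The exponent above is therefore at most $(1-c\beta_t)\hat W_t+Ct^{-\omega}$, where we may assume $c\beta_t<1$.

Let $G_t=\mathbb E[e^{\hat W_t}\mathbf 1_{\Omega_t}]$. Since $\Omega_{t+1}\subset\Omega_t\in\mathcal F_t$, Jensen's inequality gives
$$G_{t+1}\le e^{Ct^{-\omega}}G_t^{\,1-c\beta_t}.$$
The sequence $t^{\sigma-\omega}$ is increasing, so induction gives $\log G_n\le(\log G_l)_++Cn^{\sigma-\omega}$.

On $\Omega_l$ we have $\hat W_l\le C(l^\sigma/R+l^{\nu+\bar\rho})$. At the other end, $\hat W_n\ge cn^\sigma g(\theta_n)/R-C$. Markov's inequality completes the proof. ∎
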